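\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand\cC{\mathcal C}
\newcommand\cD{\mathcal D}
\newcommand\cK{\mathcal K}
\newcommand\cR{\mathcal R}
\newcommand\cU{\mathcal U}
\newcommand\fA{\mathfrak A}
\newcommand\R{\mathbb R}
\newcommand\N{\mathbb N}
\DeclareMathOperator{\Min}{Min}
\DeclareMathOperator{\GHe}{GHe}
\DeclareMathOperator{\St}{StMin}
\DeclareMathOperator{\co}{co}

\title{Connectedness and Stability Theorems for Efficient Sets\\ under Cones without a Bounded Base}
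\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be a weakly compact convex subset of a normed space ordered by a closed normal cone. We introduce a condition on the cone, the gap property, under which the efficient set of $A$ is norm connected and the strictly efficient points are norm dense in it. If the cone also has a base, the Henig global proper efficient points form a connected dense subset of the efficient set. In that case every efficient point of $A$ is also a limit of proper efficient points of any sequence of weakly compact sets converging to $A$ in the Hausdorff distance. The gap property holds for cones with a bounded base, and for all cones in $c_0$, in $c_0(\ell^1)$, and in $C(K)$ with $K$ scattered. For the positive cone of a $C^*$-algebra with a faithful state it is also necessary: connectedness, or density, holds for all weakly compact convex sets if and only if the algebra is scattered and all its irreducible representations are finite-dimensional. In particular, both fail for the cone of positive semidefinite compact operators on $\ell^2$.
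\end{abstract}

\noindent\textbf{AMS classification:} 90C29; 90C31; 46B40; 46N10; 46L05

\section{Introduction}
Connectedness of the efficient set, density of the proper efficient points, and stability under perturbation of the data are three basic questions in vector optimization. For convex sets in $\R^n$, density goes back to Arrow, Barankin and Blackwell \cite{ABB}, and connectedness to Peleg \cite{Peleg} and Naccache \cite{Naccache}. Proper efficiency with respect to a dilating cone, which is the notion considered here, is due to Henig \cite{Henig}. All three questions have been studied in infinite dimensions: see \cite{Luc,Gong94,Zheng,MR} for connectedness, \cite{Jahn,Petschke,BZ,Gong95,BS,NZ} for density, and \cite{Bed,CM} for stability and strict efficiency. For a weakly compact convex set, the classical arguments give conclusions in the weak topology. The published norm versions known to us add a hypothesis that turns weak convergence into norm convergence, such as a bounded base of the cone, a variant of this condition, or a point of continuity of the set. The strict separation property (SSP) used by Garc\'ia-Casta\~no and Melguizo-Padial is of this kind, since it forces a bounded base \cite[Proposition 3.5]{GM}, and they ask whether it can be relaxed \cite[Problem 1]{GM}. Some hypothesis is needed: Daniilidis, De Bernardi and Miglierina \cite{DDM} found a weakly compact convex subset of $\ell^2$ with an isolated efficient point that is not proper.

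In this paper we obtain all three conclusions, in norm, for a class of cones on which weak convergence need not imply norm convergence. The starting point is an analysis of how they can fail. Suppose that the cone is closed and normal, and that some efficient point of a weakly compact convex set lies at positive distance from the strictly efficient points. We show that the space must then contain a \emph{scale}, that is, an increasing family of weakly compact sets that behave like the balls of an infinite-dimensional reflexive space. The gap property excludes such families. It follows, for instance, that the efficient set of every weakly compact convex subset of $c_0$ is norm connected for the usual order, and that for convex sets the SSP can be replaced by much weaker hypotheses. We then determine exactly when the conclusions hold for positive cones of $C^*$-algebras with a faithful state, a class containing cones of nonnegative continuous functions and of positive semidefinite operators. Our proofs use the Knaster--Kuratowski--Mazurkiewicz lemma \cite{KKM}, iterated ultrafilter limits along well-founded trees (see \cite{Tod}), and ordinal ranks in the spirit of Szlenk \cite{Szlenk}.

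Section \ref{sec:not} fixes the notation. Section \ref{sec:scales} introduces scales and the gap property, gives examples, and proves the main tool, Theorem \ref{thm:scale}. Section \ref{sec:main} contains the main results. Theorem \ref{thm:main} establishes the connectedness of the efficient set and the density of the strictly efficient points. Theorem \ref{thm:henig} treats Henig global proper efficient points, and Corollary \ref{cor:stab} treats perturbations. After two examples showing that convexity and normality cannot be omitted, Proposition \ref{prop:psd} gives a counterexample for compact operators, and Theorem \ref{thm:cstar} gives the characterization for $C^*$-algebras.

\section{Notation and preliminaries}\label{sec:not}
Throughout, $X$ is a real normed space with closed unit ball $B_X$ and dual $X^*$. We write $\N=\{1,2,\dots\}$ and $\N_0=\N\cup\{0\}$, and $\omega$ is the first infinite ordinal. Topological terms refer to the norm unless the weak topology is mentioned. We use freely that the weak topology of a separable weakly compact set is metrizable, and that continuous convex functions are weakly lower semicontinuous. A compact Hausdorff space is \emph{scattered} if each of its nonempty subsets has an isolated point.

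An \emph{ordering cone} is a pointed convex cone $\cC\ne\{0\}$, and $x\le y$ means $y-x\in\cC$. The cone has a base if and only if some $\phi\in X^*$ is strictly positive on $\cC\setminus\{0\}$. It has a bounded base if and only if some $\phi\in X^*$ satisfies $\phi\ge\|\cdot\|$ on $\cC$. It is \emph{normal} if there is $M_0$ such that $0\le x\le y$ implies $\|x\|\le M_0\|y\|$. Cones with a bounded base are normal, as are the positive cones of normed lattices and of $C^*$-algebras. We put
\[
p_\cC(x):=d(x,-\cC).
\]
This function is sublinear, satisfies $0\le p_\cC\le\|\cdot\|$, and vanishes exactly on $-\cC$ when $\cC$ is closed. If $\cC$ is normal and $M:=2M_0+1$, then
\begin{equation}\label{eq:normal}
\|x\|\le M\max\{p_\cC(x),p_\cC(-x)\}\qquad(x\in X).
\end{equation}
Indeed, if $x=a+c=b-c'$ with $c,c'\in\cC$, then $0\le c\le b-a$, whence $\|x\|\le\|a\|+M_0(\|a\|+\|b\|)$.

Let $A\subset X$ and $\bar x\in A$. The point $\bar x$ is \emph{efficient}, $\bar x\in\Min(A,\cC)$, if $A\cap(\bar x-\cC)=\{\bar x\}$. It is \emph{Henig global proper efficient}, $\bar x\in\GHe(A,\cC)$, if $A\cap(\bar x-\cK)=\{\bar x\}$ for some convex cone $\cK\neq X$ whose interior contains $\cC\setminus\{0\}$. For convex $A$, the separation theorem shows that these are the minimizers of strictly positive functionals. The point $\bar x$ is \emph{strictly efficient} \cite{Bed}, $\bar x\in\St(A,\cC)$, if every sequence $(x_n)\subset A$ with $p_\cC(x_n-\bar x)\to0$ converges to $\bar x$. Both $\GHe(A,\cC)$ and $\St(A,\cC)$ are contained in $\Min(A,\cC)$.

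Finally, we recall the KKM lemma \cite{KKM}. Let $G_0,\dots,G_k$ be closed subsets of a simplex with vertices indexed by $0,\dots,k$. If, for every $I\subset\{0,\dots,k\}$, the face spanned by the vertices in $I$ lies in $\bigcup_{i\in I}G_i$, then $\bigcap_iG_i\ne\emptyset$.

\section{Scales and the gap property}\label{sec:scales}
This section introduces our hypothesis on the cone and proves the theorem through which it is used.

\begin{definition}
Let $q$ be a continuous seminorm on $X$. A \emph{scale} for $q$ is a family $(F_\theta)_{0<\theta<1}$ of nonempty separable weakly compact sets such that $F_\theta\subset F_{\theta'}$ for $\theta<\theta'$, and $\{x\in F_\theta: q(x)=\theta\}$ is weakly dense in $F_\theta$ for every $\theta$.
\end{definition}

The model is $F_\theta=\theta B_Y$, where $Y$ is a separable infinite-dimensional reflexive subspace and $q$ is the norm. In general the sets $F_\theta$ need not be convex.

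\begin{definition}
A cone $\cC\subset X$ has the \emph{gap property} (GP for short) if there is a continuous seminorm $q$ on $X$ that has no scale and such that every weakly null sequence $(c_n)\subset\cC$ with $q(c_n)\to0$ is norm null.
\end{definition}

The next criterion covers in particular the norms with a countable boundary, which are familiar from the theory of polyhedral spaces \cite{Fonf}.

\begin{proposition}\label{prop:max}
Let $q$ be a continuous seminorm on $X$. Assume that on every separable subspace $Y$ there are seminorms $q_j$, $j\in\N$, each tending to zero along weakly null sequences, such that $q(y)=\max_jq_j(y)$ for all $y\in Y$, the maximum being attained. Then $q$ has no scale.
\end{proposition}
\begin{proof}
Suppose that $(F_\theta)$ is a scale. Give $F:=F_{1/2}$ its weak topology, and take the seminorms $q_j$ for the span of $F$. They are continuous on the compact metrizable space $F$. Fix $0<\theta_0<\theta_1<\cdots$ tending to $1/2$. Starting from $V_0=F$, we construct open sets $V_j\subset F$ that meet $F_{\theta_j}$ and whose closures in $F$ lie in
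\[
V_{j-1}\cap\{q>\theta_{j-1}\}\cap\{q_j<1/2\}.
\]
The displayed set is open. Since $V_{j-1}$ meets $F_{\theta_{j-1}}\subset F_{\theta_j}$, it contains a point of $F_{\theta_j}$ at which $q=\theta_j$. This point belongs to the displayed set, and we let $V_j$ be a small neighbourhood of it. By compactness there is $x\in\bigcap_jV_j$. Then $q(x)\ge1/2>q_j(x)$ for every $j$, a contradiction.
\end{proof}

\begin{example}\label{ex:GP}
The following cones have the GP.
\begin{itemize}
\item[(a)] Every cone whose weakly null sequences are norm null, and in particular every cone with a bounded base.
\item[(b)] Every cone in a subspace of $C(K)$ with $K$ scattered, and in particular every cone in $c_0$.
\item[(c)] Every cone in $c_0(\ell^1)$, and the natural cone of $c_0(L^1)$.
\end{itemize}
\end{example}
\begin{proof}
For (a), take $q=0$. For (b), let $q$ be the norm and let $Y$ be a separable subspace. A dense sequence in $Y$ defines a continuous map $K\to\R^\N$. Its image is compact, metrizable and scattered, hence countable \cite[Section 8]{Sem}. Choose a point $\kappa_j$ in each fibre and apply Proposition \ref{prop:max} with $q_j(y)=|y(\kappa_j)|$. For (c), apply it to $q(x)=\max_j\|x_j\|_1$ and to $q(x)=\max_j|\int x_j|$, respectively. In both cases $q$ equals the norm on the cone.
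\end{proof}

For the rest of this section we fix a sublinear function $p$ on $X$ with $0\le p\le\|\cdot\|$. Given a set $\Omega$ and a bounded map $x\in\ell^\infty(\Omega,X)$, let $p^*(x)$ and $p_*(x)$ be the supremum and the infimum of $p\circ x$. Then $p^*$ is sublinear, $p^*\le\|\cdot\|_\infty$, and
\begin{equation}\label{eq:pstar}
p_*(y)\ge p_*(x)-p^*(x-y).
\end{equation}

\begin{definition}
A bounded convex set $\cR\subset\ell^\infty(\Omega,X)$ containing $0$ is \emph{rich} if for every $x\in\cR$ and $\eta>0$ there is $y\in\cR$ with $p^*(x-y)\le\eta$ and $p_*(y)\ge1-\eta$. We call $y$ an \emph{$\eta$-improvement} of $x$. Subsets of $X$ correspond to the case in which $\Omega$ is a single point.
\end{definition}

When $p=p_\cC$, richness says that every element is almost dominated by one that is far from the origin. We can now state the main result of the section.

\begin{theorem}\label{thm:scale}
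Let $A_1\supset A_2\supset\cdots$ be rich subsets of $X$ such that $\overline{A_1}$ is weakly compact and $\bigcap_n\overline{A_n}=\{0\}$. Let $q$ be a continuous seminorm such that $q(x)\ge1$ whenever $x\in A_1$ and $p(x)\ge1/2$. Then $q$ has a scale.
\end{theorem}

The proof relies on four lemmas. We shall build families of points with $q\ge1$, indexed by the branches of a tree, and follow their iterated weak limits down the tree. These limits can be kept at the origin for any prescribed countable ordinal time (Lemma \ref{lem:delay}), but after a long delay they cannot move away abruptly (Lemma \ref{lem:jump}). The intermediate positions will form the scale. We first show that improvements can be chosen to depend continuously on finitely many parameters.

\begin{lemma}\label{lem:cube}
Suppose that a rich set $\cR_Q\subset\ell^\infty(\Omega,X)$ is assigned to each nonempty closed face $Q$ of $[0,1]^k$, including the cube itself, and that $\cR_{Q'}\subset\cR_Q$ whenever $Q'\subset Q$. Then the set of continuous maps $x:[0,1]^k\to\ell^\infty(\Omega,X)$ such that $x(Q)\subset\cR_Q$ for all $Q$ is a rich subset of $\ell^\infty([0,1]^k\times\Omega,X)$.
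\end{lemma}
\begin{proof}
The set is clearly bounded and convex, and it contains $0$.

\emph{Step 1.} Let $\cR$ be rich and let $a,b\in\cR$ satisfy $p_*(a),p_*(b)\ge1-\eta$. We claim that there is a polygonal path in $\cR$ from $a$ to $b$ each of whose points $w$ satisfies $p_*(w)\ge1-3\eta$ and $p^*(v-w)\le\eta$ for some $v$ in the segment $[a,b]$.

Let $D$ be the diameter of $\cR$. Choose $0<\tau<1$ and $n\in\N$ with $\tau D\le\eta$ and $(1-\tau)^nD\le\eta$. Put $w_0=v_0=a$. For $0\le j<n$, let $w_{j+1}$ be an $(\eta/n)$-improvement of $(1-\tau)w_j+\tau b$, and let $v_{j+1}=(1-\tau)v_j+\tau b$. Finally put $w_{n+1}=v_{n+1}=b$. By induction, $p^*(v_j-w_j)\le j\eta/n$ for $j\le n$. Since $p^*$ is convex, the second condition holds along the polygon $w_0,\dots,w_{n+1}$. Moreover,
\[
p^*(w_j-w_{j+1})\le\tau D+\eta/n\le2\eta\quad(j<n),\qquad p^*(b-w_n)\le(1-\tau)^nD+\eta\le2\eta .
\]
Every vertex has $p_*\ge1-\eta$, so \eqref{eq:pstar} gives the first condition.

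\emph{Step 2.} Let $k=1$, and let $x$ be a path as in the statement. Choose $0=t_0<\dots<t_m=1$ so that $x$ oscillates by at most $\eta$ on each $[t_j,t_{j+1}]$. Take $\eta$-improvements $y_j\in\cR_{[0,1]}$ of $x(t_j)$, with $y_0\in\cR_{\{0\}}$ and $y_m\in\cR_{\{1\}}$. On $[t_j,t_{j+1}]$, let $y$ traverse the path from $y_j$ to $y_{j+1}$ given by Step 1. For $t$ in this interval and $v\in[y_j,y_{j+1}]$ we have $p^*(x(t)-v)\le2\eta$. Hence $y$ is a $3\eta$-improvement of $x$.

\emph{Step 3.} Let $k>1$ and argue by induction. For $I=\{0\},\{1\},[0,1]$, let $\mathcal B_I$ be the rich set of maps on $[0,1]^{k-1}$ associated with the assignment $Q\mapsto\cR_{I\times Q}$. The maps in the statement are the continuous paths in $\mathcal B_{[0,1]}$ from $\mathcal B_{\{0\}}$ to $\mathcal B_{\{1\}}$, so Step 2 applies.
\end{proof}

Next we choose the ultrafilter along which limits will be taken. Let
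\[
Z:=\{(k,u):k\in\N,\ u\in[0,1]^k\}.
\]
For $z=(k,u)$, let $J(z)\subset\{0,\dots,k\}$ consist of the indices $i\ge1$ with $u_i>0$, together with $0$ if $\max_iu_i<1$. This set is nonempty. It is constant on the relative interior of each face of the cube, and it can only shrink on the boundary of that face. We call $S\subset Z$ \emph{elementary} if one can select $i(z)\in J(z)$ for $z\in S$, and numbers $\delta_k>0$, so that $i(k,u)=i(k,u')$ whenever $(k,u),(k,u')\in S$ and $\|u-u'\|_\infty<\delta_k$.

\begin{lemma}\label{lem:ultra}
There is an ultrafilter $\cU$ on $Z$ that contains no elementary set. For each $i\in\N_0$ we have $\{z:i\notin J(z)\}\in\cU$, and $k\to\infty$ along $\cU$.
\end{lemma}
\begin{proof}
For existence, it suffices to show that $Z$ is not a finite union of elementary sets. Suppose that $Z=S_1\cup\dots\cup S_k$, with selections $i_1,\dots,i_k$. For this same $k$ and $0\le i\le k$, let $G_i$ be the set of $u\in[0,1]^k$ such that $(k,u)\in S_r$ and $i_r(k,u)=i$ for some $r$. Each $u$ lies in some $G_i$ with $i\in J(k,u)$. The formulas
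\[
v_0=1-\max_ju_j,\qquad v_i=u_i\,\frac{\max_ju_j}{\sum_ju_j}\quad(1\le i\le k),
\]
with $v_i=0$ for $i\ge1$ when $u=0$, define a homeomorphism of the cube onto the standard simplex, and the support of $v$ is $J(k,u)$. By the KKM lemma, the closures of $G_0,\dots,G_k$ have a common point. Thus there are points $u^i\in G_i$, $0\le i\le k$, as close together as we wish. Two of them correspond to the same $r$, which contradicts that $S_r$ is elementary.

Each set $\{z:i\in J(z)\}$ is elementary, and $\{k\}\times[0,1]^k$ is covered by finitely many such sets. This proves the remaining assertions.
\end{proof}

We fix such an ultrafilter. The words ``for most $z$'' and the symbol $\lim_z$ refer to $\cU$. From now on $\Omega:=Z^\N$. A \emph{state} is a finite sequence $s=(z_1,\dots,z_n)$ in $Z$, of length $|s|=n\ge0$, and concatenation is written as juxtaposition. The formula
\[
c(t,i):=2^i(2t-1)+1
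\]
defines a bijection $\N\times\N_0\to\N\setminus\{1\}$ with $c(t,i)>t$. We regard $\N$ as a tree with root $1$ in which the children of $t$ are the numbers $c(t,i)$. A number $j=c(t,i)$ is \emph{idle} for $s$ if $t\le|s|$ and $i\notin J(z_t)$.

Let $W\subset X$ be weakly compact. For $y:\Omega\to W$ and states $s,s'$ of equal length, put
\[
\Delta_y(s,s'):=\sup_{\sigma\in\Omega}\|y(s\sigma)-y(s'\sigma)\|.
\]
Note that $\Delta_y(sz,s'z)\le\Delta_y(s,s')$. We say that $s$ is \emph{settled} if $y(s\sigma)$ does not depend on $\sigma$. The map $y$ is \emph{admissible} if the following conditions hold.
\begin{itemize}
\item[(A1)] Every $\sigma\in\Omega$ has a settled initial segment.
\item[(A2)] If $|s|+1$ is idle for $s$, then $\Delta_y(sz,sz')=0$ for all $z,z'\in Z$.
\item[(A3)] For all $s$ and $k$, $\Delta_y(s(k,u),s(k,u'))\to0$ as $\|u-u'\|_\infty\to0$.
\end{itemize}
By (A1), the unsettled states form a well-founded tree. By recursion on this tree, there is a unique map $\bar y$ from states to $W$ that equals $y(s\sigma)$ at each settled state $s$ and satisfies
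\[
\bar y(s)=\text{weak-}\lim_z\bar y(sz)\qquad\text{for every state }s.
\]
We have
\begin{equation}\label{eq:lip}
\|\bar y(s)-\bar y(s')\|\le\Delta_y(s,s').
\end{equation}
Indeed, if \eqref{eq:lip} fails for $(s,s')$, then by weak lower semicontinuity of the norm it fails for some $(sz,s'z)$. Repeating this, we reach by (A1) a pair of settled states, where it cannot fail.

For a bounded function $h\ge0$ on states, put $Ph(s):=\lim_zh(sz)$. If $Ph\le h$, define $P^0h=h$, $P^{\zeta+1}h=P(P^\zeta h)$, and $P^\zeta h=\inf_{\zeta'<\zeta}P^{\zeta'}h$ for limit ordinals $\zeta$. We call a set $G$ of states \emph{invariant} if $s\in G$ implies $sz\in G$ for most $z$. The following properties are immediate by transfinite induction.
\begin{itemize}
\item[(P1)] $P^\zeta h$ decreases with $\zeta$, is positively homogeneous in $h$, and $P^\zeta(P^\xi h)=P^{\xi+\zeta}h$.
\item[(P2)] If $h\le h'$ on an invariant set $G$, then $P^\zeta h\le P^\zeta h'$ on $G$. If $h$ takes only the values $0$ and $a$ on $G$, so does $P^\zeta h$.
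\item[(P3)] If $|h(s)-h(s')|\le L\Delta_y(s,s')$ for all states of equal length, the same holds for $P^\zeta h$.
\end{itemize}
If $\chi\ge0$ is weakly upper semicontinuous on $W$, then $h=\chi\circ\bar y$ is bounded and satisfies $Ph\le h$. If $V$ is relatively weakly open in $W$, then $\{s:\bar y(s)\in V\}$ is invariant.

\begin{lemma}\label{lem:jump}
Let $y:\Omega\to W$ be admissible. Let $\chi\ge0$ be a Lipschitz, weakly upper semicontinuous function on $W$ that vanishes on $y(\Omega)$, and put $h=\chi\circ\bar y$. Let $G$ be invariant, $\mu$ a limit ordinal, and $a>0$. If $P^\mu h$ takes only the values $0$ and $a$ on $G$, then $P^{\mu+\omega}h=0$ on $G$.
\end{lemma}
\begin{proof}
Put $g=P^\mu h$, and $g^j(s):=P^{j-|s|}g(s)$ for integers $j\ge|s|$. Then $g^j(s)=\lim_zg^j(sz)$ for $j>|s|$. For $s\in G$, the sequence $(g^j(s))_j$ takes values in $\{0,a\}$ and decreases to $P^\omega g(s)$.

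\emph{Claim 1. Let $j=c(t,i)>|s|$. Then $g^j(s)=g^{j-1}(s)$, unless $t\le|s|$ and $i\in J(z_t)$.}

Suppose first that $j=|s|+1$ and $j$ is idle for $s$. By (A2), \eqref{eq:lip} and (P3), $P^\zeta h(sz)$ does not depend on $z$, so it equals $P^{\zeta+1}h(s)$. Taking the infimum over $\zeta<\mu$ gives $g(sz)=g(s)$ for all $z$, and hence $g^j(s)=g^{j-1}(s)$. Next suppose only that $j$ is idle for $s$. The equality holds at all extensions of $s$ of length $j-1$, and it passes to $s$ by taking limits. Finally, suppose that $t>|s|$. For every extension $s'$ of $s$ of length $t-1$, Lemma \ref{lem:ultra} shows that $j$ is idle for $s'z$ for most $z$. The equality again passes to $s$ by taking limits.

\emph{Claim 2. If $s\in G$ and $P^\omega g(s)=a$, then $sz\in G$ and $P^\omega g(sz)=a$ for most $z$.}

Let $t=|s|+1$. Choose $m\ge t$ larger than the finitely many numbers $c(t',i)$ with $t'<t$ and $i\in J(z_{t'})$. For most $z$ we have $sz\in G$ and $g^m(sz)=a$. Let $S$ be the set of those $z$ that satisfy these two conditions and also $P^\omega g(sz)=0$. For $z\in S$, let $j(z)>m$ be the first index with $g^{j(z)}(sz)=0$. By Claim 1 and the choice of $m$,
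\[
j(z)=c(t,i(z))\quad\text{for some }i(z)\in J(z).
\]
Let $z=(k,u)$ and $z'=(k,u')$ be in $S$, with $j(z)<j(z')$. Then $g^{j(z)}(sz)=0$ and $g^{j(z)}(sz')=a$. By \eqref{eq:lip} and (P3), $a\le L\Delta_y(sz,sz')$, where $L$ is a Lipschitz constant of $\chi$. By (A3), $\|u-u'\|_\infty\ge\delta_k$ for some $\delta_k>0$ independent of $u$ and $u'$. Thus $S$ is elementary, so $S\notin\cU$ and the claim follows.

If $P^\omega g(s)=a$ for some $s\in G$, Claim 2 produces an infinite sequence extending $s$ along which $h\ge a$. This contradicts (A1), because $h$ vanishes at settled states.
\end{proof}

\begin{lemma}\label{lem:delay}
Let $(A_n)$ be as in Theorem \ref{thm:scale}, let $W=\overline{A_1}$, and let $\xi$ be a countable ordinal. There is an admissible map $y:\Omega\to A_1$ with $p_*(y)\ge1/2$ such that the indicator function $e$ of $\{s:\bar y(s)=0\}$ satisfies $P^\xi e(\emptyset)=1$.
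\end{lemma}
\begin{proof}
For each countable ordinal $\zeta>0$, fix ordinals $\zeta[k]<\zeta$, $k\in\N$, such that every $\zeta'<\zeta$ satisfies $\zeta'\le\zeta[k]$ for all large $k$. A \emph{front} is a nonempty finite set $\Phi$ of pairs $(t,\zeta)$, with $t\in\N$ and $\zeta$ a countable ordinal, whose first coordinates are distinct and pairwise incomparable in the tree $\N$. We call these coordinates the \emph{nodes} of $\Phi$ and write $\min\Phi$ for the least of them. If some pair has $\zeta>0$, the \emph{leading pair} is the one with the least node among such pairs. In that case, for $z=(k,u)$, we obtain a front $\Phi_z$ by replacing the leading pair $(t,\zeta)$ with the pairs
\[
(c(t,i),\zeta[k]),\qquad i\in J(z).
\]
The leading node of $\Phi_z$, if there is one, exceeds $t$. Passing from $\Phi$ to $\Phi_z$ lowers the natural sum of the ordinals $\omega^\zeta$ over the pairs of the front. We may therefore use recursion and induction on fronts.

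We define sets $\cR_\Phi\subset\ell^\infty(\Omega,X)$ as follows. If $\Phi$ has no leading pair, $\cR_\Phi$ consists of the constant maps with value in $A_{\min\Phi}$. If $\Phi$ has leading node $t$, then $\cR_\Phi$ consists of the maps
\[
x(\sigma)=x_{z_t}(\sigma),\qquad\sigma=(z_1,z_2,\dots),
\]
where $x_z\in\cR_{\Phi_z}$ for all $z$, and $u\mapsto x_{(k,u)}$ is continuous for every $k$. We prove four properties by induction.

(a) \emph{The set $\cR_\Phi$ is convex and contains $0$. Its members take values in $A_{\min\Phi}$, do not depend on the entries that precede the leading node, and satisfy} (A1) \emph{and} (A3). Only (A3) needs comment. It is trivial when $|s|+1<t$. When $|s|+1=t$, it follows from the continuity of $u\mapsto x_{(k,u)}$, since $x_z$ does not depend on the entry $z_t$. When $|s|\ge t$, it follows from (A3) for $x_{z_t}$.

(b) \emph{The members of $\cR_\Phi$ satisfy} (A2) \emph{at every $s$ such that $|s|+1$ is not a node of $\Phi$.} This is trivial when $|s|+1<t$. When $|s|\ge t$ and $|s|+1$ is idle for $s$, it is not a node of $\Phi_{z_t}$ either, and the induction hypothesis applies.

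(c) \emph{If $\Phi'\subset\Phi$ are fronts, then $\cR_{\Phi'}\subset\cR_\Phi$.} If $\Phi$ has no leading pair, this holds because the sets $A_n$ decrease. If the leading pair of $\Phi$ belongs to $\Phi'$, it also leads $\Phi'$, and $\Phi'_z\subset\Phi_z$. Otherwise $\Phi'\subset\Phi_z$ for all $z$, and for $x\in\cR_{\Phi'}$ we take $x_z=x$.

(d) \emph{The set $\cR_\Phi$ is rich.} If there is no leading pair, this is the hypothesis on $A_{\min\Phi}$. Otherwise fix $k$. To a face $Q$ of $[0,1]^k$ assign the rich set $\cR_{\Phi_{(k,u)}}$, where $u$ is in the relative interior of $Q$. By (c), this assignment is increasing. Lemma \ref{lem:cube} provides an $\eta$-improvement $u\mapsto y_{(k,u)}$ of $u\mapsto x_{(k,u)}$. Doing this for every $k$ yields an $\eta$-improvement of $x$.

Now let $\Phi(\emptyset)=\{(1,\omega+\xi)\}$, and let $y\in\cR_{\Phi(\emptyset)}$ be a $\frac12$-improvement of $0$. Since $1$ is never idle, $y$ is admissible by (a) and (b). Put $\Phi(sz)=\Phi(s)_z$ if $|s|+1$ is the leading node of $\Phi(s)$, and $\Phi(sz)=\Phi(s)$ otherwise. By induction on $|s|$, the map $y$ agrees with a member of $\cR_{\Phi(s)}$ on the sequences extending $s$, and every node of $\Phi(s)$ with a positive ordinal exceeds $|s|$. Let $o(s)$ be the least ordinal occurring in $\Phi(s)$. Since $k\to\infty$ along $\cU$,
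\begin{equation}\label{eq:o}
o(s)>\zeta\quad\Longrightarrow\quad o(sz)\ge\zeta\ \text{ for most }z.
\end{equation}
If $o(s)\ge1$, then $\bar y(s)\in\overline{A_{|s|+1}}$ by (a). The sets $\overline{A_n}$ are weakly closed, so \eqref{eq:o} gives by induction that $o(s)\ge n$ implies $\bar y(s)\in\overline{A_{|s|+n}}$. Hence $o(s)\ge\omega$ implies $\bar y(s)=0$. By \eqref{eq:o} and transfinite induction, $o(s)\ge\omega+\zeta$ implies $P^\zeta e(s)=1$. It remains to take $s=\emptyset$ and $\zeta=\xi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scale}]
We first reduce to the separable case. Closing up in countably many steps, we find decreasing countable sets $E_n\subset A_n$ that contain $0$, are stable under rational convex combinations, and contain a $(1/m)$-improvement of each of their points for every $m\in\N$. Since $E_n$ is dense in $\co(E_n)$, the latter set is rich. Replacing $A_n$ with $\co(E_n)$, we may assume that $W:=\overline{A_1}$ is separable. We give $W$ its weak topology, which is compact and metrizable.

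Let $\mathcal Y$ be the set of admissible maps $y:\Omega\to W$ with $q\circ y\ge1$. For $y\in\mathcal Y$ and $0<\theta<1$, put
\[
h^y_\theta(s):=\max\{\theta-q(\bar y(s)),0\}.
\]
Call an open set $O\subset W$ \emph{$\theta$-good} if there is a countable ordinal $\xi$ such that $P^\xi h^y_\theta(s)=0$ for all $y\in\mathcal Y$ and all $s$ with $\bar y(s)\in O$. Countable unions of $\theta$-good sets are $\theta$-good, and $W$ is second countable. Hence there is a largest $\theta$-good set. Let $F_\theta$ be its complement in $W$. We show that $(F_\theta)$ is a scale.

The sets $F_\theta$ increase with $\theta$, because the functions $h^y_\theta$ do. The set $\{q>\theta\}$ is $\theta$-good with $\xi=0$, so $q\le\theta$ on $F_\theta$. For every countable $\xi$, the map $y$ of Lemma \ref{lem:delay} belongs to $\mathcal Y$ and satisfies $\bar y(\emptyset)=0$ and $P^\xi h^y_\theta(\emptyset)\ge\theta P^\xi e(\emptyset)>0$. Therefore $0\in F_\theta$.

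We claim that $F_\theta\cap\{q>\theta-a\}$ is dense in $F_\theta$ whenever $0<a<\theta$. Otherwise there is an open set $V$ that meets $F_\theta$ and such that $q\le\theta-a$ on $V\cap F_\theta$. Let $\xi$ witness that $W\setminus F_\theta$ is $\theta$-good. Put $\mu=(\xi+1)\cdot\omega$, a countable limit ordinal with $\xi+\mu=\mu$. Fix any $y\in\mathcal Y$. Let $h=\min\{h^y_\theta,a\}$, let $d$ be the indicator function of $\{s:\bar y(s)\in F_\theta\}$, and let $G=\{s:\bar y(s)\in V\}$. By the choice of $\xi$ and $V$,
\[
P^\xi h\le a\,d\le h\quad\text{on }G.
\]
Applying $P^\mu$ and using (P1) and (P2), we obtain $P^\mu h=aP^\mu d$ on $G$. Thus $P^\mu h$ takes only the values $0$ and $a$ on $G$, and Lemma \ref{lem:jump} gives $P^{\mu+\omega}h=0$ on $G$. Since $h^y_\theta\le h/a$, we also have $P^{\mu+\omega}h^y_\theta=0$ on $G$. The ordinal $\mu+\omega$ does not depend on $y$, so $V$ is $\theta$-good. This is impossible, because $V$ meets $F_\theta$.

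The sets $F_\theta\cap\{q>\theta-a\}$ are relatively open. By Baire's theorem, $F_\theta\cap\{q=\theta\}$ is dense in $F_\theta$.
\end{proof}

\section{Connectedness, density and stability results}\label{sec:main}
We now turn to the main results. We first show that, for any closed normal cone, the strictly efficient points of a weakly compact convex set form a path connected set. The GP is then used to prove that this set is dense in the efficient set. We write $p=p_\cC$ and begin with a version of Dini's theorem for normal cones.

\begin{fact}\label{fact:dini}
Let $\cC$ be a normal ordering cone, $A$ a weakly compact set, and $(x_n)\subset A$. If $\sum_np(x_{n+1}-x_n)<\infty$, then $(x_n)$ converges in norm to a point of $A$.
\end{fact}
\begin{proof}
Let $r_n=\sum_{m\ge n}p(x_{m+1}-x_m)$, and let $x\in A$ be a weak cluster point of the sequence. Then $p(x-x_n)\le r_n$. Given $n$ and $\epsilon>0$, Mazur's theorem provides $N\ge n$ and $v\in\co\{x_n,\dots,x_N\}$ with $\|v-x\|\le\epsilon$. For $m\ge N$ we have $p(x_m-x)\le p(x_m-v)+\epsilon\le r_n+\epsilon$. Now apply \eqref{eq:normal}.
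\end{proof}

\begin{proposition}\label{prop:path}
Let $\cC$ be a closed normal ordering cone and $A$ a weakly compact convex set. Then $\St(A,\cC)$ is path connected, and for every $x\in A$ and $\eta>0$ there is $y\in\St(A,\cC)$ with $p(y-x)\le\eta$.
\end{proposition}
\begin{proof}
Let $\gamma_0:[0,1]\to A$ be continuous and let $\eta>0$. Let $T$ be the set of $t\in\{0,1\}$ with $\gamma_0(t)\in\St(A,\cC)$. We construct a continuous path $\gamma$ in $\St(A,\cC)$ such that $\gamma=\gamma_0$ on $T$ and $p(\gamma(t)-\gamma_0(t))\le\eta$ for all $t$. Applied to segments and to constant paths, this proves both assertions.

For $x\in A$ and $\delta>0$, put
\[
S(x,\delta):=\{y\in A:p(y-x)\le\delta\},\qquad r(x,\delta):=\sup\{\|y-x\|:y\in S(x,\delta)\}.
\]
By convexity of $A$, we have $r(x,\lambda\delta)\le\lambda r(x,\delta)$ for $\lambda\ge1$. A point $x$ is strictly efficient exactly when $r(x,\delta)\to0$ as $\delta\to0$.

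Let $\eta_n=2^{-n}\eta/6$. Given $\gamma_n$, take a partition $(t_j)$ of $[0,1]$ with mesh at most $2^{-n}$, on each of whose intervals $\gamma_n$ oscillates by at most $\eta_n$. If $t_j\in T$, put $y_j=\gamma_n(t_j)$. Otherwise choose $y_j\in S(\gamma_n(t_j),2\eta_n)$ with $\|y_j-\gamma_n(t_j)\|\ge\frac12r(\gamma_n(t_j),2\eta_n)$. Let $\gamma_{n+1}$ be the piecewise affine path with $\gamma_{n+1}(t_j)=y_j$. Then $p(\gamma_{n+1}(t)-\gamma_n(t))\le3\eta_n$. By Fact \ref{fact:dini}, $\gamma_n(t)$ converges to some $\gamma(t)\in A$, and
\begin{equation}\label{eq:six}
p(\gamma(t)-\gamma_n(t))\le6\eta_n.
\end{equation}

We claim that $r(\gamma_n(t),\eta_n)\to0$ for every $t$. This is clear for $t\in T$, so let $t\notin T$ and write $x=\gamma_n(t)$. We have $\gamma_{n+1}(t)=\lambda y_i+(1-\lambda)y_{i'}$, where $t_i,t_{i'}$ are the endpoints of an interval of the partition containing $t$, and $\lambda\ge1/2$. Both $p(y_i-x)$ and $p(y_{i'}-x)$ are at most $3\eta_n$. From
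\[
\lambda(x-y_i)=(x-\gamma_{n+1}(t))+(1-\lambda)(y_{i'}-x)
\]
and \eqref{eq:normal}, we get $\|y_i-x\|\le M(2\|\gamma_{n+1}(t)-\gamma_n(t)\|+6\eta_n)$, which tends to zero. For large $n$ we have $t_i\notin T$. Since $S(x,\eta_n)\subset S(\gamma_n(t_i),2\eta_n)$, it follows that
\[
r(x,\eta_n)\le\eta_n+2\|y_i-\gamma_n(t_i)\|\le3\eta_n+2\|y_i-x\|,
\]
and the claim is proved.

Consequently, the diameter of $S(\gamma_n(t),7\eta_n)$ tends to zero. By \eqref{eq:six}, this set contains $S(\gamma(t),\eta_n)$, so $\gamma(t)$ is strictly efficient. It also contains $\gamma(t')$ whenever $\|\gamma_n(t')-\gamma_n(t)\|\le\eta_n$, so $\gamma$ is continuous at $t$.
\end{proof}

The following is our main theorem. It does not require the cone to have a base.

\begin{theorem}\label{thm:main}
Let $X$ be a normed space, $\cC$ a closed normal ordering cone with the GP, and $A\subset X$ a weakly compact convex set. Then $\St(A,\cC)$ is norm dense in $\Min(A,\cC)$, and $\Min(A,\cC)$ is norm connected.
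\end{theorem}
\begin{proof}
By Proposition \ref{prop:path}, connectedness follows from density. Suppose that some $\bar x\in\Min(A,\cC)$ lies at distance $\rho>0$ from $\St(A,\cC)$. With $M$ as in \eqref{eq:normal}, put
\[
B:=\frac M\rho(\bar x-A),\qquad A_n:=\{x\in B:p(-x)<1/n\}.
\]
The sets $A_n$ are convex, decrease, and contain $0$. Since $\cC$ is closed and $\bar x$ is efficient, $\bigcap_n\overline{A_n}=B\cap\cC=\{0\}$.

Each $A_n$ is rich. Indeed, let $x\in A_n$ and $0<\eta<1/n-p(-x)$. Proposition \ref{prop:path} gives $y\in\frac M\rho(\bar x-\St(A,\cC))$ with $p(x-y)\le\eta$. Then $p(-y)\le p(-x)+\eta<1/n$, so $y\in A_n$. Since $\|y\|\ge M$ and $p(-y)<1$, inequality \eqref{eq:normal} yields $p(y)\ge1$.

Let $q$ be a seminorm given by the GP. We claim that there are $m\in\N$ and $b>0$ such that $q(x)\ge b$ whenever $x\in A_m$ and $p(x)\ge1/2$. Otherwise we could choose $x_n\in A_n$ with $\|x_n\|\ge1/2$ and $q(x_n)\to0$. Every weak cluster point of $(x_n)$ lies in $\bigcap_n\overline{A_n}$, so the sequence is weakly null. Taking $c_n\in\cC$ with $\|x_n-c_n\|<1/n$, we contradict the GP.

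Theorem \ref{thm:scale}, applied to $(A_n)_{n\ge m}$, now gives a scale $(F_\theta)$ for $q/b$. Then $(b^{-1}F_\theta)$ is a scale for $q$, a contradiction.
\end{proof}

To pass to proper efficient points, we use that dilating cones of Henig type inherit normality.

\begin{theorem}\label{thm:henig}
Let $X$ be a normed space, $\cC$ a closed normal ordering cone with a base and with the GP, and $A\subset X$ a weakly compact convex set. Then $\GHe(A,\cC)\cap\St(A,\cC)$ contains a path connected set that is norm dense in $\Min(A,\cC)$. In particular, $\GHe(A,\cC)$ is norm connected and $\Min(A,\cC)\subset\overline{\GHe(A,\cC)}$.
\end{theorem}
\begin{proof}
Fix $\phi\in X^*$ of norm one and strictly positive on $\cC\setminus\{0\}$. For $0<\epsilon\le1$, put
\begin{equation}\label{eq:D}
\cD_\epsilon:=\{x\in X:p(-x)\le\epsilon\phi(x)\}.
\end{equation}
This is a closed convex cone whose interior contains $\cC\setminus\{0\}$, and $\phi>0$ on $\cD_\epsilon\setminus\{0\}$. It is also normal. Indeed, if $x$ and $y-x$ belong to $\cD_\epsilon$, then $\phi(x)$ and $\phi(y-x)$ lie in $[0,\|y\|]$. Hence $p(-x)\le\|y\|$ and $p(x)\le p(y)+p(x-y)\le2\|y\|$, so that $\|x\|\le2M\|y\|$.

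By Proposition \ref{prop:path}, the sets $\St(A,\cD_\epsilon)$ are path connected. They increase as $\epsilon$ decreases, and they lie in $\GHe(A,\cC)\cap\St(A,\cC)$. Their union $\Sigma$ is therefore a path connected subset of this intersection. For $x\in X$ and $w\in\cD_\epsilon$ we have $p(x)\le\|x+w\|+\epsilon\|w\|\le2\|x+w\|+\epsilon\|x\|$, and so
\[
p(x)\le2p_{\cD_\epsilon}(x)+\epsilon\|x\|.
\]
Given $\bar x\in\St(A,\cC)$, Proposition \ref{prop:path} provides $x_n\in\St(A,\cD_{1/n})$ with $p_{\cD_{1/n}}(x_n-\bar x)\le1/n$. Then $p(x_n-\bar x)\to0$, and hence $x_n\to\bar x$. Thus $\Sigma$ is dense in $\St(A,\cC)$, and Theorem \ref{thm:main} completes the proof.
\end{proof}

\begin{remark}
For closed cones with a bounded base, the inclusion $\Min(A,\cC)\subset\overline{\GHe(A,\cC)}$ is Petschke's theorem \cite{Petschke}; see also \cite{BZ}. The SSP assumed in \cite[Theorem 4.11]{GM} implies a bounded base, hence normality and the GP. Theorem \ref{thm:henig} therefore relaxes the SSP in that theorem when the set is convex. By Example \ref{ex:GP}, it applies to the natural cones of $c_0$, $c_0(\ell^1)$ and $c_0(L^1)$, each of which contains a weakly null sequence of unit vectors.
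\end{remark}

Strictly efficient points are known to be stable under perturbations \cite{Bed}. Theorem \ref{thm:main} transfers this stability to all efficient points. The perturbed sets need not be convex.

\begin{corollary}\label{cor:stab}
Under the assumptions of Theorem \ref{thm:henig}, let $(B_n)$ be a sequence of nonempty weakly compact sets converging to $A$ in the Hausdorff distance. Then $d(\bar x,\GHe(B_n,\cC))\to0$ for every $\bar x\in\Min(A,\cC)$.
\end{corollary}
\begin{proof}
The points $\bar x$ with this property form a closed set, so by Theorem \ref{thm:main} we may assume that $\bar x\in\St(A,\cC)$. Choose $b_n\in B_n$ with $b_n\to\bar x$. With the notation of \eqref{eq:D}, let $x_n$ minimize $\phi$ on $B_n\cap(b_n-\cD_{1/n})$. Then $x_n\in\Min(B_n,\cD_{1/n})\subset\GHe(B_n,\cC)$ and $p(x_n-b_n)\le\|x_n-b_n\|/n\to0$. Take $a_n\in A$ with $\|a_n-x_n\|\to0$. Then $p(a_n-\bar x)\to0$, so $a_n\to\bar x$ and $x_n\to\bar x$.
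\end{proof}

The next two examples show that neither convexity nor normality can be omitted, even in $c_0$.

\begin{example}
In $c_0$ with its natural cone, let $a_n=-e_1/n+e_2/n^2$ and $A=\{0\}\cup\{a_n,\,a_n-e_n:n\ge3\}$. Then $A$ is weakly compact and $0\in\Min(A,\cC)\setminus\overline{\GHe(A,\cC)}$.
\end{example}
\begin{proof}
Both sequences are weakly null. All nonzero points of $A$ have a positive second coordinate, so $0$ is efficient. The points $a_n$ are not efficient, and $\|a_n-e_n\|=1$. Since $-na_n\to e_1$, every cone with $e_1$ in its interior contains some $-a_n$. Hence $0\notin\GHe(A,\cC)$.
\end{proof}

\begin{example}
There are a closed ordering cone with a base in $c_0$ and a weakly compact convex set whose efficient set is not connected.
\end{example}
\begin{proof}
We work in $\R^2\times c_0$ with the maximum norm. Let $s_n=2^{-n}$ and $w_m(x)=\sum_n\min\{s_n,s_m\}x_n$. These functionals separate the points of $c_0$, since $(w_m-w_{m+1})(x)=s_{m+1}(x_1+\dots+x_m)$. Hence
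\[
\cC=\{(s,t,x):s\ge0,\ t\ge0,\ w_m(x)\ge0\text{ for all }m\}
\]
is a closed ordering cone on which $s+t+\sum_m2^{-m}w_m(x)$ is strictly positive. Let $v:[0,1/2]\to c_0$ be affine on each $[s_{n+1},s_n]$, with $v(s_n)=e_n$ and $v(0)=0$. Then $w_m(v(s))=\min\{s,s_m\}$. The curve $\gamma(s)=(s,-s^2,v(s))$ is weakly continuous, so its closed convex hull $B$ is weakly compact by Krein's theorem. By concavity of $-s^2$ and $\min\{s,s_m\}$, every $(s,t,x)\in B$ satisfies $(s,t,x)\le\gamma(s)$. Distinct points of the curve are incomparable. Thus $\Min(-B,\cC)=-\gamma([0,1/2])$, in which $0$ is isolated because $\|v(s)\|\ge1/2$ for $s>0$.
\end{proof}

In the final part of this section we study the necessity of the GP. For a complex Hilbert space $H$, let $K(H)_{sa}$ be the space of self-adjoint compact operators, with the operator norm and the positive semidefinite cone. Although it is the operator analogue of $c_0$, it behaves differently. The parabola and the diagonal constraints below are adapted from the example in $\ell^2$ of \cite{DDM}. The additional ingredient is a convex constraint that makes the Hilbert--Schmidt norm visible to the operator norm.

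\begin{proposition}\label{prop:psd}
Let $H$ be a separable infinite-dimensional Hilbert space and $\cC$ the positive semidefinite cone of $K(H)_{sa}$. There is a weakly compact convex set $A$ such that $0$ is an isolated point of $\Min(A,\cC)$, $\Min(A,\cC)\ne\{0\}$, and $0\notin\GHe(A,\cC)$.
\end{proposition}
\begin{proof}
We take $H=\mathbb C^2\oplus\ell^2$ and write $(\alpha,\beta,x)$ for the block diagonal operator with real entries $\alpha,\beta$ and $x\in K(\ell^2)_{sa}$. Let $S_2$ be the space of self-adjoint Hilbert--Schmidt matrices $x=(x_{ij})$, with norm $\|\cdot\|_2$. Partition $\N$ into sets $I_{ij}$, $i,j\in\N$, of $64$ elements each. Define $V:S_2\to\ell^2$ by $(Vx)_n=x_{ij}/32$ for $n\in I_{ij}$, so that $\|Vx\|=\|x\|_2/4$. Let $B$ be the set of operators $(s,-t,x)$ with $x\in S_2$ such that, for some $v\in\ell^2$,
\begin{equation}\label{eq:B}
s^2\le t\le1,\qquad x_{nn}\le t\ \ (n\in\N),\qquad x\ge vv^*,\qquad\|v-Vx\|\le\tfrac14 .
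\end{equation}
The third condition says that $|\langle\xi,v\rangle|^2\le\langle x\xi,\xi\rangle$ for all $\xi$. Hence \eqref{eq:B} defines a closed convex subset of the Hilbert space $\R^2\times S_2\times\ell^2$. This subset is bounded, because $\|v\|^2\le\|x\|\le\|x\|_2$ and
\begin{equation}\label{eq:HS}
\|x\|_2=4\|Vx\|\le1+4\|v\|\le1+4\|x\|^{1/2}.
\end{equation}
Therefore $B$ is convex and weakly compact. We take $A=-B$, whose efficient points are the negatives of the maximal points of $B$.

The only point of $B$ with $t=0$ is the origin, which is therefore maximal. By weak compactness there is another maximal point above $(1,-1,0)\in B$. Moreover, $s(1,-s,0)\in B$ for $0<s\le1$, and $(1,-s,0)\to(1,0,0)\in\cC$ as $s\to0$. Hence $0\notin\GHe(A,\cC)$.

It remains to show that $(s,-t,x)\in B$ is not maximal when $t>0$ and $\|x\|<1/16$. By \eqref{eq:HS}, $\|x\|_2<2$. Since $x_{nn}\to0$, we can slightly increase one diagonal entry of $x$ and obtain $x'\ge x$, $x'\ne x$, with $\|x'\|_2\le2$ and $x'_{nn}\le t$ for all $n$. The set $N=\{n:x'_{nn}>t/2\}$ has at most $16/t^2$ elements. As $x'\ge0$, we have $|x'_{ij}|\le t$, so the entries of $Vx'$ have modulus at most $t/32$. Let $v'$ be obtained from $Vx'$ by setting the entries in $N$ equal to zero. Then $\|v'-Vx'\|\le1/8$ and $\|v'\|\le1/2$. Put $y=x'+v'v'^*$. We have $y\ge v'v'^*$ and
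\[
\|v'-Vy\|\le\tfrac18+\tfrac14\|v'\|^2\le\tfrac14 .
\]
Also, $y_{nn}=x'_{nn}\le t$ for $n\in N$, and $y_{nn}\le t/2+(t/32)^2\le t$ for $n\notin N$. Thus $(s,-t,y)\in B$, with $y\ge x$ and $y\ne x$.
\end{proof}

For a $C^*$-algebra $\fA$, we consider the real space $\fA_{sa}$ of self-adjoint elements, ordered by the closed normal cone $\fA_+$. This cone has a base exactly when $\fA$ has a faithful state, which is the case for all separable algebras. The algebra is \emph{scattered} if every self-adjoint element has countable spectrum; by \cite{Huruya}, this agrees with the definition in \cite{Jensen}. We use the following known facts.
\begin{itemize}
\item[(F1)] A separable scattered $C^*$-algebra has only countably many classes of irreducible representations. Every scattered $C^*$-algebra is of type I, so the image of each of its irreducible representations contains the compact operators \cite{Jensen,Dix}.
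\item[(F2)] The norm of each element of a $C^*$-algebra is attained in some irreducible representation. Every irreducible representation of a $C^*$-subalgebra is contained in the restriction of an irreducible representation of the whole algebra \cite[2.7.1 and 2.10.2]{Dix}.
\item[(F3)] A completely positive contraction from a separable nuclear $C^*$-algebra, such as $K(\ell^2)$, into a quotient of $\fA$ lifts to a completely positive contraction into $\fA$ \cite{CE}.
\end{itemize}

\begin{theorem}\label{thm:cstar}
Let $\fA$ be a $C^*$-algebra with a faithful state, $X=\fA_{sa}$, and $\cC=\fA_+$. The following are equivalent.
\begin{itemize}
\item[(i)] $\fA$ is scattered and all its irreducible representations are finite-dimensional.
\item[(ii)] $\cC$ has the GP.
\item[(iii)] $\Min(A,\cC)$ is norm connected for every weakly compact convex set $A\subset X$.
\item[(iv)] $\Min(A,\cC)\subset\overline{\St(A,\cC)}$ for every weakly compact convex set $A\subset X$.
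\item[(v)] $\Min(A,\cC)\subset\overline{\GHe(A,\cC)}$ for every weakly compact convex set $A\subset X$.
\end{itemize}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii) A separable subspace $Y\subset X$ generates a separable scattered subalgebra. By (F1) and (F2), its irreducible representations can be listed as $\pi_j$ up to equivalence, they are finite-dimensional, and $\|y\|=\max_j\|\pi_j(y)\|$ on $Y$. By Proposition \ref{prop:max}, the norm has no scale.

(ii)$\Rightarrow$(iii) and (ii)$\Rightarrow$(iv) follow from Theorem \ref{thm:main}.

(iv)$\Rightarrow$(v) The proof of Theorem \ref{thm:henig} shows, without using the GP, that $\St(A,\cC)\subset\overline{\GHe(A,\cC)}$.

Finally, assume that (i) fails, and let $H$ be as in Proposition \ref{prop:psd}. We construct a linear isometry $\Lambda:K(H)_{sa}\to X$ such that $\Lambda x\ge0$ if and only if $x\ge0$.

Suppose first that some $a\in X$ has uncountable spectrum. The spectrum then contains a Cantor set that avoids $0$. The ball $B_H$ is compact, metrizable and convex in its weak topology. Hence there is a continuous map of this Cantor set onto $B_H$, and by Dugundji's extension theorem it extends to a continuous map $\gamma:\R\to B_H$ with $\gamma(0)=0$. For $x\in K(H)_{sa}$, the function $f_x(\lambda)=\langle x\gamma(\lambda),\gamma(\lambda)\rangle$ is continuous, because $x$ is compact, and it vanishes at $0$. The map $\Lambda x=f_x(a)$ has the required properties.

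Suppose now that $\fA$ is scattered and has an infinite-dimensional irreducible representation $\pi$. By (F1), $\pi(\fA)$ contains a copy of $K(H)$. By (F3), there is a positive contraction $\Lambda:K(H)\to\fA$ with $\pi\Lambda x=x$. Since $\pi$ is also a positive contraction, $\Lambda$ has the required properties.

In either case, let $A$ be the set of Proposition \ref{prop:psd}. The map $\Lambda$ sends the efficient set of $A$ onto that of $\Lambda(A)$. Also $0\notin\GHe(\Lambda(A),\cC)$, since $-s\Lambda(1,-s,0)\in\Lambda(A)$ for $0<s\le1$ and $\Lambda(1,0,0)\in\cC\setminus\{0\}$. Hence both (iii) and (v) fail.
\end{proof}

\begin{remark}
A compact Hausdorff space $K$ is scattered exactly when every real continuous function on it has countable range \cite[Section 8]{Sem}. Thus, if $K$ supports a strictly positive Radon measure, conditions (ii)--(v) hold for the natural cone of $C(K)$ if and only if $K$ is scattered. They hold in $c_0$, in $c$, and in $c_0$-sums of sequences of matrix algebras. They fail in $C[0,1]$, in $\ell^\infty$, and in $K(\ell^2)_{sa}$. For general normal cones we have proved only the sufficiency of the GP.
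\end{remark}

We end with a question that our argument leaves open.
\begin{problem}
Under the assumptions of Theorem \ref{thm:main}, is $\Min(A,\cC)$ path connected in the norm topology?
\end{problem}
By Proposition \ref{prop:path}, it would suffice to join each efficient point to a strictly efficient one by a path of efficient points. Theorem \ref{thm:main} provides an approximating sequence, but it gives no control on the size of the paths joining consecutive terms.

\begin{thebibliography}{99}
\bibitem{ABB} K.J. Arrow, E.W. Barankin, D. Blackwell, Admissible points of convex sets, in: \emph{Contributions to the Theory of Games II}, Princeton Univ. Press, 1953, 87--91.
\bibitem{Bed} E.M. Bednarczuk, Stability analysis for parametric vector optimization problems, \emph{Dissertationes Math.} 442 (2007).
\bibitem{BS} E.M. Bednarczuk, W. Song, Some more density results for proper efficiencies, \emph{J. Math. Anal. Appl.} 231 (1999), 345--354.
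\bibitem{BZ} J.M. Borwein, D. Zhuang, Super efficiency in vector optimization, \emph{Trans. Amer. Math. Soc.} 338 (1993), 105--122.
\bibitem{CM} E. Casini, E. Miglierina, The geometry of strict maximality, \emph{SIAM J. Optim.} 20 (2010), 3146--3160.
\bibitem{CE} M.D. Choi, E.G. Effros, The completely positive lifting problem for $C^*$-algebras, \emph{Ann. of Math.} 104 (1976), 585--609.
\bibitem{DDM} A. Daniilidis, C.A. De Bernardi, E. Miglierina, ABB theorems: results and limitations in infinite dimensions, arXiv:2407.10509 (2024).
\bibitem{Dix} J. Dixmier, \emph{$C^*$-Algebras}, North-Holland, 1977.
\bibitem{Fonf} V.P. Fonf, Polyhedral Banach spaces, \emph{Math. Notes} 30 (1981), 809--813.
\bibitem{GM} F. Garc\'ia-Casta\~no, M.A. Melguizo-Padial, Existence and density theorems of Henig global proper efficient points, arXiv:2401.10103 (2024).
\bibitem{Gong94} X.H. Gong, Connectedness of the efficient solution set of a convex vector optimization in normed spaces, \emph{Nonlinear Anal.} 23 (1994), 1105--1114.
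\bibitem{Gong95} X.H. Gong, Density of the set of positive proper minimal points in the set of minimal points, \emph{J. Optim. Theory Appl.} 86 (1995), 609--630.
\bibitem{Henig} M.I. Henig, Proper efficiency with respect to cones, \emph{J. Optim. Theory Appl.} 36 (1982), 387--407.
\bibitem{Huruya} T. Huruya, A spectral characterization of a class of $C^*$-algebras, \emph{Sci. Rep. Niigata Univ. Ser. A} 15 (1978), 21--24.
\bibitem{Jahn} J. Jahn, A generalization of a theorem of Arrow, Barankin, and Blackwell, \emph{SIAM J. Control Optim.} 26 (1988), 999--1005.
\bibitem{Jensen} H.E. Jensen, Scattered $C^*$-algebras, \emph{Math. Scand.} 41 (1977), 308--314.
\bibitem{KKM} B. Knaster, C. Kuratowski, S. Mazurkiewicz, Ein Beweis des Fixpunktsatzes f\"ur $n$-dimensionale Simplexe, \emph{Fund. Math.} 14 (1929), 132--137.
\bibitem{Luc} D.T. Luc, \emph{Theory of Vector Optimization}, Springer, 1989.
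\bibitem{MR} E.K. Makarov, N.N. Rachkovski, Efficient sets of convex compacta are arcwise connected, \emph{J. Optim. Theory Appl.} 110 (2001), 159--172.
\bibitem{Naccache} P.H. Naccache, Connectedness of the set of nondominated outcomes in multicriteria optimization, \emph{J. Optim. Theory Appl.} 25 (1978), 459--467.
\bibitem{NZ} K.F. Ng, X.Y. Zheng, On the density of positive proper efficient points in a normed space, \emph{J. Optim. Theory Appl.} 119 (2003), 105--122.
\bibitem{Peleg} B. Peleg, Topological properties of the efficient point set, \emph{Proc. Amer. Math. Soc.} 35 (1972), 531--536.
\bibitem{Petschke} M. Petschke, On a theorem of Arrow, Barankin, and Blackwell, \emph{SIAM J. Control Optim.} 28 (1990), 395--401.
\bibitem{Sem} Z. Semadeni, \emph{Banach Spaces of Continuous Functions}, PWN, 1971.
\bibitem{Szlenk} W. Szlenk, The non-existence of a separable reflexive Banach space universal for all separable reflexive Banach spaces, \emph{Studia Math.} 30 (1968), 53--61.
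\bibitem{Tod} S. Todorcevic, \emph{Introduction to Ramsey Spaces}, Princeton Univ. Press, 2010.
\bibitem{Zheng} X.Y. Zheng, Contractibility and connectedness of efficient point sets, \emph{J. Optim. Theory Appl.} 104 (2000), 717--737.
\end{thebibliography}

\end{document}
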